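# EXACT MINIMAX RATES FOR EXTRAPROXIMAL PROCEDURES: STRONG MINTY EQUILIBRIUM PROBLEMS AND BILINEAR ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

Trejo, Clempner and Poznyak proved that the extraproximal method converges geometrically to the equilibrium of a regularized game. We replace their estimate by the best possible one for the following class. The equilibrium bifunction is convex in its first argument, its gradient is $C$-Lipschitz in the second, and a strong Minty condition holds with modulus $\delta$. The cost of a method is the number $N$ of points at which it freezes the second argument. We show that the minimax distance to the equilibrium, over all dimensions and all deterministic or randomized methods, is exactly $R/M_N$. Here $R$ bounds the initial distance and $M_N$ is given explicitly by Fibonacci polynomials in $t=\delta/C$. A procedure with one proximal step per iteration attains this value. For zero-sum games with bilinear coupling and strongly convex own costs, a second procedure attains the error $R(\sqrt{1+t^2}-t)^{N-1}/\sqrt{1+t^2}$ under arbitrary closed convex constraints. This is the exact minimax value for deterministic methods in that subclass.

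**Keywords:** extraproximal method, minimax rate, lower bounds, strong Minty condition, Markov chains games.

## 1. Introduction

The *extraproximal method* (Antipin, 2005) computes an equilibrium by alternating a prediction with a correction, in the spirit of the extragradient method (Korpelevich, 1976). Trejo *et al.* (2015) applied it to Tikhonov-regularized Stackelberg/Nash games on Markov chains. Their Theorem 1 states that, for small steps $\gamma<1/(\sqrt2C)$,

$$
\|v_n-v^*\|^2\le q^n\|v_0-v^*\|^2,\qquad q=1-2\delta\gamma+\frac{4(\delta\gamma)^2}{1+2\delta\gamma-2\gamma^2C^2}. \tag{1}
$$

Here $\delta$ is the regularization parameter and $C$ is the Lipschitz constant used in their proof. Each iteration fixes the opponents' strategies twice. We refer to each such operation as a *call*.

Our goal is to find the smallest error that can be guaranteed after $N$ calls. Throughout, we write

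$$
t=\frac{\delta}{C},\qquad \rho=\sqrt{1+\frac{t^2}4}-\frac t2,\qquad \sigma=\sqrt{1+t^2}-t .
$$

Linear rates for related methods go back at least to Tseng (1995), and one-call methods to Popov (1980). The closest upper bound known to us is that of Kotsalis *et al.* (2022, Theorem 2.3). It concerns $C$-Lipschitz variational inequalities under the strong Minty condition. Their operator extrapolation method, a weighted form of the forward-reflected-backward method (Malitsky and Tam, 2020), has squared relative error at most $t^{-1}(1+t)^{1-N}$. Shehu (2026) showed that the step bound $1/(2C)$ of the forward-reflected-backward method is sharp for monotone inclusions, but this restricts only that method.

The known lower bounds come from quadratic problems. Zhang *et al.* (2022) obtain the factor $\sigma\approx e^{-t}$ per step for span methods on bilinear games. Shugart and Altschuler (2025) obtain approximately $e^{-0.77t}$ for symmetric Krylov methods on strongly monotone problems. The upper bound above is approximately $e^{-t/2}$ per call, so even the leading constant in the exponent was undetermined. Exactly optimal methods are known for smooth convex minimization (Kim and Fessler, 2016; Drori, 2017) and for fixed-point problems (Park and Ryu, 2022). We know of no such result in the present setting.

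We prove the following.

(a) Under convexity, the Lipschitz condition and the strong Minty condition, the minimax relative error is exactly $1/M_N$ for every $N$ and $t$, where $\rho^N\le 1/M_N\le\sqrt2\rho^N$ (Theorem 1 and Corollary 1). The lower bound covers randomized methods that know the feasible set and have unlimited computing power. With $N=2$, we obtain an estimate of the form (1) with a strictly smaller factor.

(b) For zero-sum games with bilinear coupling and $\delta$-strongly convex own costs, the deterministic minimax relative error is exactly $\sigma^{N-1}/\sqrt{1+t^2}$ (Theorem 2). For unconstrained quadratic games, this is the value of the Chebyshev problem solved by Freund and Ruscheweyh (1986). Our contribution is to attain it with arbitrary convex constraints and nonquadratic own costs.

The recursion in (a) is operator extrapolation adapted to bifunctions. What is new is its optimal parameter sequence and the matching lower bound. Both lower bounds use dimensions that grow with $N$. The hard game in (a) is not zero-sum, and we do not claim that $1/M_N$ is optimal for the smaller class of convex–concave Lagrangians.

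Section 2 recalls the Markov chain model. Section 3 states the assumptions and the procedures, and Section 4 specializes them to Markov chains. The proofs are in Section 5. Section 6 compares the bounds numerically, and Section 7 concludes.

## 2. Controllable Markov chains

Each player $l=0,\dots,\mathcal N$ controls a finite ergodic chain with transition probabilities $\pi^l_{(i,j|k)}$. Player $0$ is the leader. A stationary strategy is represented by its state–action frequencies $c^l$, which range over the polytope

$$
C^l_{\rm adm}=\Big\{c\ge0:\ \sum_{i,k}c_{(i,k)}=1,\ \ \sum_kc_{(j,k)}=\sum_{i,k}\pi^l_{(i,j|k)}c_{(i,k)}\ \text{ for all }j\Big\}.
$$

The average cost $\mathbf J^l(c^0,\dots,c^{\mathcal N})$ is linear in each $c^m$ separately (Poznyak *et al.*, 2000). The probability of action $k$ in state $i$ is recovered as $c^l_{(i,k)}/\sum_{k'}c^l_{(i,k')}$.

## 3. Formulation of the problem

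**3.1. Equilibrium concept and assumptions.** Let $Z$ be a nonempty closed convex subset of a Euclidean space, and let $\Psi(w,v)$ be a real bifunction. An *equilibrium* is a point $v^*\in Z$ that minimizes $\Psi(\cdot,v^*)$ over $Z$. Trejo *et al.* (2015) take

$$
\Psi(w,v)=\mathcal L_\delta(w_1,v_2)-\mathcal L_\delta(v_1,w_2), \tag{2}
$$

where $\mathcal L_\delta$ is the regularized Lagrangian of the game. Put $G(w,v)=\nabla_w\Psi(w,v)$ and $F(v)=G(v,v)$. For given $C,\delta>0$, we assume:

- **(A1)** For each $v\in Z$, the function $\Psi(\cdot,v)$ is continuously differentiable and convex on $Z$.
- **(A2)** $\|G(w,v)-G(w,v')\|\le C\|v-v'\|$ for all $w,v,v'\in Z$.
- **(A3)** (Strong Minty condition.) There is $v^*\in Z$ such that $\langle F(v),v-v^*\rangle\ge\delta\|v-v^*\|^2$ for all $v\in Z$.

The point $v^*$ is the unique equilibrium. Indeed, $F$ is continuous, so letting $v\to v^*$ along a segment in (A3) gives $\langle F(v^*),w-v^*\rangle\ge0$ for all $w\in Z$. Conversely, any equilibrium $v$ satisfies $\langle F(v),v-v^*\rangle\le0$, and hence $v=v^*$.

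These assumptions are no stronger than those used to prove (1). That proof uses convexity in its Lemma 2 and the gradient bound (A2) in its Lemma 3. It also uses the inequality $\Psi(v,v)-\Psi(v^*,v)\ge\delta\|v-v^*\|^2$, which implies (A3) by convexity. Condition (A3) holds, in particular, when $\mathcal L_\delta$ is $\delta$-strongly convex–concave.

We call the problem *bilinear zero-sum* if, up to a term depending only on $v$,

$$
\Psi(w,v)=h(w)+\langle Kv,w\rangle,\qquad K^\top=-K,\quad\|K\|\le C, \tag{3}
$$

where $h$ is continuously differentiable and $\delta$-strongly convex. Then $F$ is $\delta$-strongly monotone and (A1)–(A3) hold. This case includes (2) with $\mathcal L_\delta(x,y)=h_1(x)+\langle x,Ay\rangle-h_2(y)$, for $\delta$-strongly convex $h_1,h_2$ and $\|A\|\le C$.

**3.2. Proximal format.** For $\gamma\ge0$, define

$$
\Pi_\gamma(u;v)=\arg\min_{w\in Z}\Big\{\tfrac12\|w-u\|^2+\gamma\Psi(w,v)\Big\}.
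$$

The point $p=\Pi_\gamma(u;v)$ satisfies

$$
\langle p-u+\gamma G(p,v),\,w-p\rangle\ge0\qquad(w\in Z). \tag{4}
$$

In this notation, the method behind (1) is $\hat v_n=\Pi_\gamma(v_n;v_n)$, $v_{n+1}=\Pi_\gamma(v_n;\hat v_n)$.

A *call* at $\xi\in Z$ returns the entire function $\Psi(\cdot,\xi)$. A *method with $N$ calls* is given $Z$, $C$, $\delta$, a point $v_0\in Z$ and a bound $R\ge\|v_0-v^*\|$. It chooses $N$ calls adaptively and then returns a point. All other computation is free. The *minimax error* of a class is the infimum, over methods, of the worst expected distance from the output to $v^*$. The worst case is taken over all problems in the class and all dimensions.

**3.3. Extraproximal procedures.** Given weights $\alpha_1,\dots,\alpha_N\ge0$, set $\alpha_0=0$, $\Lambda_0=1$ and

$$
\Lambda_k=\Lambda_{k-1}+t\alpha_k,\qquad \gamma_k=\frac{\alpha_k}{2C\Lambda_{k-1}},\qquad\beta_k=\frac{\alpha_k}{2C\Lambda_k}. \tag{5}
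$$

*Procedure A.* Put $e_0=0$ and $\beta_0=0$. For $k=1,\dots,N$, compute

$$
v_k=\Pi_{\gamma_k}(v_{k-1}-\beta_{k-1}e_{k-1};\,v_{k-1}),\qquad e_k=G(v_k,v_k)-G(v_k,v_{k-1}). \tag{6}
$$

The output is $v_N$. The vector $e_N$ is needed only in the analysis, so the calls are at $v_0,\dots,v_{N-1}$.

The optimal weights are built from the Fibonacci polynomials

$$
f_0=0,\qquad f_1=1,\qquad f_{k+1}=tf_k+f_{k-1}.
$$

Define

$$
r_N=\max\Big\{t,\sqrt{f_{N-1}/f_{N+1}}\Big\},\qquad r_k=t+\frac1{r_{k+1}}\quad(1\le k<N),
$$

$$
\alpha_k=\frac{2f_k}{t}\Big(r_kf_{k+1}-\frac{f_{k-1}}{r_k}\Big)\qquad(1\le k\le N), \tag{7}
$$

$$
M_N(t)^2=\min_{r\ge t}\,(rf_{N+1}+f_N)\Big(f_N+\frac{f_{N-1}}r\Big). \tag{8}
$$

The minimum is attained at $r=r_N$. Thus $M_N$ is continuous in $t$, and

$$
M_N=\begin{cases}f_N+\sqrt{f_{N-1}f_{N+1}},& t^2f_{N+1}\le f_{N-1},\\[1mm] \sqrt{f_{N+1}f_{N+2}/t},&\text{otherwise.}\end{cases}
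$$

*Procedure B*, for problems of the form (3). Put $z_{-1}=z_0=v_0$. For $k=1,\dots,N-1$, compute

$$
v_k=\Pi_{1/(\sigma C)}(z_{k-2};z_{k-1}),\qquad z_k=v_k+\sigma^2(v_k-z_{k-2}). \tag{9}
$$

The output is

$$
\bar v_N=\Pi_{t/C}\Big(\frac{z_{N-1}+z_{N-2}}2;\ \frac{z_{N-1}-\sigma^2z_{N-2}}{1-\sigma^2}\Big). \tag{10}
$$

The bifunction (3) is affine in $v$, and $z_k$ is an affine combination of $v_0,\dots,v_k$. Hence the calls at $v_0,\dots,v_{N-1}$ suffice, even when $z_k\notin Z$.

## 4. Markov format for the procedures

Fix the leader's strategy and let $Z=\prod_{l\ge1}C^l_{\rm adm}$. Let $B(v)$ collect the gradients of the followers' costs with respect to their own strategies. The regularized Nash problem of the followers corresponds to

$$
\Psi(w,v)=\langle B(v),w\rangle+\frac\delta2\|w\|^2 .
$$

Conditions (A1) and (A2) hold with $C$ a Lipschitz constant of $B$ on $Z$, and (A3) holds if $B$ is monotone. Moreover,

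$$
\Pi_\gamma(u;v)=P_Z\Big(\frac{u-\gamma B(v)}{1+\gamma\delta}\Big),\qquad e_k=B(v_k)-B(v_{k-1}),
$$

where $P_Z$ is the Euclidean projection. Each step therefore requires one quadratic program per follower. For two followers with $\mathbf J^1+\mathbf J^2=0$, the map $B$ is linear and skew, so Procedure B applies.

For the full Stackelberg Lagrangian, (A1)–(A3) are hypotheses that must be checked for the game at hand.

## 5. Convergence analysis

**5.1. Auxiliary results.** For weights as in (5) and $d=(d_0,\dots,d_N)$, put

$$
\mathcal Q(d)=\sum_{k=0}^N\Lambda_kd_k^2-\sum_{k=1}^N\alpha_kd_{k-1}d_k .
$$

The first lemma follows the telescoping argument of Malitsky and Tam (2020) and Kotsalis *et al.* (2022), but retains the whole quadratic form.

**Lemma 1.** *Assume (A1)–(A3), and run Procedure A with any nonnegative weights. Let $d_{k-1}=\|v_k-v_{k-1}\|$ for $1\le k\le N$, and $d_N=\|v_N-v^*\|$. Then $\mathcal Q(d)\le\|v_0-v^*\|^2$.*

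*Proof.* Write $u_k=v^*-v_k$ and $\Delta_k=v_k-v_{k-1}$, so that $u_{k-1}=u_k+\Delta_k$. Apply (4) to (6) with $w=v^*$ and multiply by $2\Lambda_{k-1}$. Since $G(v_k,v_{k-1})=F(v_k)-e_k$, we get

$$
\frac{\alpha_k}C\langle F(v_k)-e_k,u_k\rangle+2\Lambda_{k-1}\langle\Delta_k,u_k\rangle+\frac{\alpha_{k-1}}C\langle e_{k-1},u_k\rangle\ge0 .
$$

By (A3), $\langle F(v_k),u_k\rangle\le-\delta\|u_k\|^2$. Also, $2\langle\Delta_k,u_k\rangle=\|u_{k-1}\|^2-\|u_k\|^2-\|\Delta_k\|^2$. Hence the quantity $V_k=\Lambda_k\|u_k\|^2+(\alpha_k/C)\langle e_k,u_k\rangle$ satisfies

$$
V_k\le V_{k-1}-\Lambda_{k-1}\|\Delta_k\|^2-\frac{\alpha_{k-1}}C\langle e_{k-1},\Delta_k\rangle .
$$

By (A2), $\|e_k\|\le Cd_{k-1}$. Summing over $k$, and using $V_0=\|u_0\|^2$ and $V_N\ge\Lambda_Nd_N^2-\alpha_Nd_{N-1}d_N$, proves the lemma. ∎

**Lemma 2.** *The weights (7) are nonnegative, and for every $d\in\mathbb R^{N+1}$,*

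$$
\mathcal Q(d)=M_N^2d_N^2+\sum_{k=1}^N\frac{\alpha_k}{2r_k}(d_{k-1}-r_kd_k)^2. \tag{11}
$$

*Proof.* Put $\phi_k=f_{k-1}/f_{k+1}\in[0,1)$. Nonnegativity of $\alpha_k$ means $r_k^2\ge\phi_k$. For $k=N$ this holds by definition. For $k=N-1$ it holds because either $r_N<1$ or $r_N=t$, and in both cases $t+1/r_N>1$.

Suppose that it holds for some $k\ge3$, and let $r=\sqrt{\phi_k}>0$. Then $r_{k-2}\ge t+r/(1+tr)$. The identity $f_{k+1}+f_{k-3}=(2+t^2)f_{k-1}$ gives $\phi_{k-2}=2+t^2-r^{-2}$. Therefore

$$
r_{k-2}^2-\phi_{k-2}\ge\Big(t+\frac r{1+tr}\Big)^2-2-t^2+\frac1{r^2}=\Big(\frac r{1+tr}-\frac1r\Big)^2\ge0 .
$$

Downward induction proves nonnegativity.

Next, for $1\le k\le N$,

$$
\begin{aligned}
\Lambda_{k-1}&=f_k^2+f_{k-1}f_{k+1}+2f_{k-1}f_k/r_k,\\
\Lambda_k&=f_k^2+f_{k-1}f_{k+1}+2r_kf_kf_{k+1}.
\end{aligned}\tag{12}
$$

The first line holds for $k=1$. Adding $t\alpha_k$ to the first line gives the second. For $k<N$, substituting $r_k=t+1/r_{k+1}$ into the second line and using the recurrence for $f_k$ gives the first line with index $k+1$. This proves (12).

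We now compare coefficients in (11). The mixed terms agree. The coefficients of $d_0^2$ agree because $\alpha_1/(2r_1)=1$. For $1\le k<N$, use $1/r_{k+1}=r_k-t$ and $f_{k+1}f_{k+2}-f_{k-1}f_k=t(f_{k+1}^2+f_k^2)$ to obtain

$$
\frac{\alpha_kr_k}2+\frac{\alpha_{k+1}}{2r_{k+1}}=(2r_k-t)f_kf_{k+1}+f_{k+1}^2+f_k^2=\Lambda_k .
$$

Finally, the definition of $r_N$ gives

$$
\alpha_N(r_N-t)=0. \tag{13}
$$

Hence $\Lambda_N-\alpha_Nr_N/2=(\Lambda_N+\Lambda_{N-1})/2$, which equals $M_N^2$ by (12) and (8). ∎

**Lemma 3.** *There are positive numbers $d_0,\dots,d_N$ whose tail sums $s_k=\sum_{j\ge k}d_j^2$ satisfy*

$$
d_N=1,\qquad s_0=M_N(t)^2,\qquad d_{k-1}d_k\ge ts_k\quad(1\le k\le N).
$$

*Proof.* Take $d_N=1$, $d_{N-1}=\sqrt{tr_N}$ and $d_{k-1}=r_kd_k$ for $1\le k<N$. Then $d_{N-1}d_N\ge t=ts_N$, with equality if $r_N=t$. If $N\ge2$, then

$$
d_{N-2}d_{N-1}=(t+1/r_N)d_{N-1}^2=t(d_{N-1}^2+1)=ts_{N-1}.
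$$

For $k<N-1$, we have $d_{k-1}d_k=td_k^2+d_kd_{k+1}$. By induction, $d_{k-1}d_k=ts_k$ for all $k<N$.

Since $\Lambda_k=1+t\sum_{j\le k}\alpha_j$, we have

$$
\mathcal Q(d)=s_0+\sum_{k=1}^N\alpha_k(ts_k-d_{k-1}d_k).
$$

By (13), every term of this sum vanishes, and so does every term of the sum in (11). Thus $s_0=M_N^2$. ∎

**Lemma 4.** *For problem (3), put $\hat K=K/C$. If $m>0$ and $p=\Pi_{1/(mC)}(u;z)$, then*

$$
(t+m)\|p-v^*\|^2\le\langle m(u-v^*)-\hat K(z-v^*),\,p-v^*\rangle .
$$

*Proof.* Take $w=v^*$ in (4) and multiply by $m$. Add the inequality $C^{-1}\langle\nabla h(v^*)+Kv^*,p-v^*\rangle\ge0$. The claim follows from $\langle\nabla h(p)-\nabla h(v^*),p-v^*\rangle\ge\delta\|p-v^*\|^2$. ∎

**5.2. Main convergence theorem.**

**Theorem 1.** *Let $C,\delta,R>0$ and $N\ge1$.*

*(i) Under (A1)–(A3), Procedure A with the weights (7) satisfies*

$$
\|v_N-v^*\|\le\frac{\|v_0-v^*\|}{M_N(t)}. \tag{14}
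$$

*(ii) For every $\eta>0$, there are a polytope $Z$, a point $v_0\in Z$ and a finite family of regularized two-player games on $Z$ that satisfy (A1)–(A3) and $\|v_0-v^*\|=R$, with the following property. Every randomized method with $N$ calls has expected error at least $(1-\eta)R/M_N(t)$ on one of these games.*

*Consequently, the minimax error of the class (A1)–(A3) is exactly $R/M_N(t)$.*

*Proof.* Part (i) follows from Lemmas 1 and 2.

For (ii), we construct a chain in which each call reveals only one more link. Chains of this kind go back to Nemirovski and Yudin (1983). The use of a threshold against randomized methods follows Woodworth and Srebro (2016).

*The games.* Fix $\varepsilon\in(0,1)$ and an integer $m\ge1$, and put $t'=t/(1-\varepsilon)^2$. Apply Lemma 3 with $t'$ in place of $t$, and multiply all $d_j$ by $R/M_N(t')$. Then

$$
s_0=R^2,\qquad d_N=\frac R{M_N(t')},\qquad C(1-\varepsilon)^2d_{j-1}d_j\ge\delta s_j\quad(1\le j\le N). \tag{15}
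$$

Write $v=(v^0,\dots,v^N)$ with $v^j\in\mathbb R^m$. Let $v_0=0$ and

$$
Z=\Big\{v\ge0:\ \sum_{i=1}^mv^j_i\le d_j\ \text{ for }j=0,\dots,N\Big\}.
$$

For indices $i_0,\dots,i_N\in\{1,\dots,m\}$, put $p_j(v)=v^j_{i_j}/d_j\in[0,1]$ and

$$
\Psi(w,v)=\frac\delta2\|w\|^2-\frac{\delta s_0}{(1-\varepsilon)d_0}\,w^0_{i_0}-C\sum_{j=1}^Nd_{j-1}\big(p_{j-1}(v)-\varepsilon\big)_+\,w^j_{i_j}. \tag{16}
$$

Assign the even blocks to one player and the odd blocks to the other. Then (16) is the sum of the two players' costs, each evaluated against the opponent's strategy in $v$. Each cost is linear in the player's own strategy, apart from the Tikhonov term.

Condition (A1) is clear. Condition (A2) holds because the positive part is $1$-Lipschitz and different terms of the sum use different coordinates of $v$ and of $w$.

*The Minty condition.* Let $v^*$ have the entry $d_j$ in position $i_j$ of block $j$, and zeros elsewhere. Then $\|v^*\|=R$. For $v\in Z$, put $\tau_j=1-p_j(v)$. Direct substitution gives

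$$
\begin{aligned}
\langle F(v),v-v^*\rangle-\delta\|v-v^*\|^2={}&-\delta\sum_{j=0}^Nd_j^2\tau_j+\frac{\delta s_0\tau_0}{1-\varepsilon}\\
&+C\sum_{j=1}^Nd_{j-1}d_j(1-\varepsilon-\tau_{j-1})_+\tau_j .
\end{aligned}\tag{17}
$$

Let $g_j=\min\{1,\tau_j/(1-\varepsilon)\}$. Then

$$
(1-\varepsilon)g_j\le\tau_j\le g_j,\qquad(1-\varepsilon-\tau_j)_+=(1-\varepsilon)(1-g_j).
$$

By (15), the $j$-th term of the last sum in (17), including the factor $C$, is at least

$$
\delta s_j(1-g_{j-1})g_j\ge\delta s_j(g_j-g_{j-1}).
$$

Summation by parts shows that the last two terms of (17) together are at least

$$
\delta s_0g_0+\delta\sum_{j=1}^Ns_j(g_j-g_{j-1})=\delta\sum_{j=0}^Nd_j^2g_j\ge\delta\sum_{j=0}^Nd_j^2\tau_j .
$$

This proves (A3).

*The information available to a method.* Choose $i_0,\dots,i_N$ independently and uniformly, and fix the random seed of the method. We may assume that its output lies in $Z$, since projection does not increase the error. Extend its decision rules arbitrarily to answers that cannot occur.

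Consider a simulated run in which the $k$-th call is answered by (16) with the terms $j\ge k$ of the sum deleted. Let $\xi_1,\dots,\xi_N$ be the calls of this run and $\xi_{N+1}$ its output. By induction, $\xi_k$ depends only on $i_0,\dots,i_{k-2}$.

Block $j$ of a point of $Z$ has at most $1/\varepsilon$ entries greater than $\varepsilon d_j$. By independence,

$$
\Pr\{p_j(\xi_k)>\varepsilon\}\le\frac1{\varepsilon m}\qquad(1\le k\le N+1,\ \ k-1\le j\le N).
$$

With probability at least $1-(N+1)^2/(\varepsilon m)$, none of these events occurs. In that case every deleted term is zero, so the simulated run coincides with the true run. Moreover, $p_N(\xi_{N+1})\le\varepsilon$, so the error is at least $(1-\varepsilon)d_N$.

Averaging over the seed, we conclude that for some choice of indices the expected error is at least

$$
\Big(1-\frac{(N+1)^2}{\varepsilon m}\Big)\frac{(1-\varepsilon)R}{M_N(t')}.
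$$

Since $M_N$ is continuous, it remains to choose $\varepsilon$ small and then $m$ large. ∎

**Corollary 1.** *Assume (A1)–(A3) in parts (a) and (b).*

*(a) The constant parameters $\gamma_k=1/(2C\rho)$ and $\beta_k=\rho/(2C)$ in (6) give $\|v_n-v^*\|\le\sqrt2\rho^n\|v_0-v^*\|$ for all $n$. Moreover, $\rho^N\le1/M_N\le\sqrt2\rho^N$.*

*(b) Restart Procedure A, with the weights (7), after every $N$ calls. Then the squared error decreases in each cycle by at least the factor $M_N^{-2}$, and no cycle of $N$ calls guarantees a smaller factor on this class. For $N=2$ and every step admitted in (1),*

$$
M_2^{-2}\le\sigma^2<\frac1{1+2t}<\frac1{1+\sqrt2\,t}<q .
$$

*(c) Let $L>\mu>0$. Consider constrained variational inequalities whose operator $F$ is $L$-Lipschitz and satisfies (A3) with modulus $\mu$. The minimax error after $N$ evaluations of $F$ lies between $R/M_N(\mu/(L-\mu))$ and $R/M_N(\mu/L)$.*

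*Proof.* (a) Since $1-\rho^2=t\rho$, these parameters correspond to $\Lambda_k=\rho^{-2k}$ and $\alpha_k=\sqrt{\Lambda_{k-1}\Lambda_k}$. The arithmetic–geometric mean inequality gives $\mathcal Q(d)\ge\Lambda_Nd_N^2/2$, and Lemma 1 gives the error bound. By Theorem 1(ii), it follows that $1/M_N\le\sqrt2\rho^N$. For the other inequality, take $r=1/\rho>t$ in (8) and use $rf_k+f_{k-1}=r^k$.

(b) The first assertion is Theorem 1. Minimizing (8) over all $r>0$ gives $M_2\ge t+\sqrt{1+t^2}=1/\sigma>1+t$. From (1), $q>1/(1+2\delta\gamma)$, and $2\delta\gamma<\sqrt2\,t$.

(c) For the upper bound, take $\Psi(w,v)=\langle F(v),w\rangle$. For the lower bound, use (16) with $\delta=\mu$ and $C=L-\mu$. Its operator $F$ is $L$-Lipschitz, and an evaluation of $F$ reveals no more than a call. ∎

**Remark 1.** When $\rho^2\ge1/2$, the constant parameters in (a) also satisfy the general conditions of Kotsalis *et al.* (2022, Theorem 2.3). Thus the factor $\rho$ is implicit in their analysis, with a prefactor of order $1/t$ in the squared error. Theorem 1 shows that $\rho$ cannot be improved under (A1)–(A3), and determines the exact prefactor for each $N$. Part (c) shows that their exponent is optimal to leading order as $\mu/L\to0$.

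**5.3. Bilinear zero-sum games.** For problem (3), the exponent can be approximately doubled when $t$ is small. We use the identities

$$
1-\sigma^2=2t\sigma,\qquad t+\sigma=\sqrt{1+t^2}=\frac{1+\sigma^2}{2\sigma}.
$$

**Theorem 2.** *For problem (3), with any nonempty closed convex $Z$ and any $N\ge1$, Procedure B satisfies*

$$
\|\bar v_N-v^*\|\le\frac{\sigma^{N-1}}{\sqrt{1+t^2}}\,\|v_0-v^*\|. \tag{18}
$$

*No deterministic method with $N$ calls guarantees a smaller constant, even for unconstrained quadratic two-player games on $\mathbb R^{n}\times\mathbb R^n$ with $n=2N+2$.*

*Proof.* *Upper bound.* Put $\zeta_k=z_k-v^*$ and

$$
E_k=\|\zeta_k\|^2+\sigma^2\|\zeta_{k-1}\|^2+2\sigma\langle\hat K\zeta_{k-1},\zeta_k\rangle .
$$

Since $\hat K$ is skew, $E_0=(1+\sigma^2)\|v_0-v^*\|^2$. By (9), $(1+\sigma^2)(v_k-v^*)=\zeta_k+\sigma^2\zeta_{k-2}$. Lemma 4 with $m=\sigma$ therefore gives

$$
\langle\zeta_k-\sigma^2\zeta_{k-2}+2\sigma\hat K\zeta_{k-1},\ \zeta_k+\sigma^2\zeta_{k-2}\rangle\le0 .
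$$

By skew symmetry, the left-hand side equals $E_k-\sigma^2E_{k-1}$. Hence

$$
E_{N-1}\le\sigma^{2(N-1)}(1+\sigma^2)\|v_0-v^*\|^2. \tag{19}
$$

Set $X=\zeta_{N-1}-\sigma^2\zeta_{N-2}$ and $Y=\sigma(\zeta_{N-1}+\zeta_{N-2})$. Lemma 4, applied to (10) with $m=1/t$, yields

$$
\Big(t+\frac1t\Big)\|\bar v_N-v^*\|\le\frac{\|Y-\hat KX\|}{2t\sigma}.
$$

Using $\|\hat K\|\le1$ and skew symmetry, we find

$$
\|Y-\hat KX\|^2\le\|X\|^2+\|Y\|^2-2\langle\hat KX,Y\rangle=(1+\sigma^2)E_{N-1}.
$$

Together with (19), this proves (18).

*Lower bound.* Define

$$
P_k=t/\sigma\ \ (0\le k\le N-2),\qquad P_{N-1}=t^2,\qquad P_N=0,
$$

$$
Q_0=0,\qquad Q_k=t\sigma\ \ (1\le k\le N-1),\qquad Q_N=1 .
$$

Then $P_{k-1}Q_k=t^2$ for $1\le k\le N$. Let $s_{N+1}=0$ and $s_N=1$, and define the remaining $s_k$ by $(1-Q_k)s_k=(1+P_k)s_{k+1}$. Since $(1+t/\sigma)/(1-t\sigma)=\sigma^{-2}$, we have

$$
s_0=(1+t^2)\sigma^{-2(N-1)} .
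$$

Define $d_k>0$ by

$$
d_k^2=s_k-s_{k+1}=Q_ks_k+P_ks_{k+1}, \tag{20}
$$

and put $\omega_k=ts_k/(d_{k-1}d_k)$ for $1\le k\le N$. For orthonormal vectors $a_0,\dots,a_N$, let

$$
K=C\sum_{k=1}^N\omega_k(a_{k-1}a_k^\top-a_ka_{k-1}^\top),\qquad h(w)=\frac\delta2\|w\|^2-\frac{\delta s_0}{d_0}\langle a_0,w\rangle .
$$

For real $b,b'$, we have

$$
2\omega_k|bb'|\le\frac{P_{k-1}s_k}{d_{k-1}^2}\,b^2+\frac{Q_ks_k}{d_k^2}\,b'^2 .
$$

Apply this to each term of $\langle Kx,y\rangle$ and use (20). This gives $|\langle Kx,y\rangle|\le\frac C2(\|x\|^2+\|y\|^2)$, so $\|K\|\le C$.

The vector $v^*=\sum_kd_ka_k$ solves $\nabla h(v^*)+Kv^*=0$. Indeed, the $a_k$-component of $\delta v^*+Kv^*$ is $\delta d_k+\delta(s_{k+1}-s_k)/d_k=0$ for $k\ge1$, and it is $\delta s_0/d_0$ for $k=0$. With $v_0=0$, the initial distance is $\sqrt{s_0}$.

We now use the standard resisting oracle (Nemirovski and Yudin, 1983). Let $\xi_1,\dots,\xi_N$ be the calls of a deterministic method and $\xi_{N+1}$ its output. Once $\xi_{k+1}$ is known, choose a unit vector $a_k$ orthogonal to $a_0,\dots,a_{k-1}$ and to $\xi_1,\dots,\xi_{k+1}$. Take it in the first factor of $\mathbb R^n\times\mathbb R^n$ for even $k$, and in the second for odd $k$. This is possible because there are at most $2N+1$ orthogonality conditions.

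The answer to the call $\xi_{k+1}$ then involves only $a_0,\dots,a_k$, so all answers agree with the final game. The output is orthogonal to $a_N$, and its error is therefore at least $d_N=1$. The relative error is at least $s_0^{-1/2}$, which is the constant in (18). Rescaling $v^*$ and the linear term of $h$ gives any prescribed initial distance. ∎

**Remark 2.** Suppose that $Z=Z_1\times Z_2$, that $h$ is separable, and that $K(x,y)=(Ay,-A^\top x)$. Then (9) splits into two interleaved alternating recursions. Each is an over-relaxed primal–dual iteration of the kind studied by Condat (2013), and uses one product with $A$ or $A^\top$ per step.

Lemma 4 holds for each block separately. Hence the part $\hat E_k$ of $E_k$ belonging to one recursion satisfies $\hat E_k\le\sigma^2\hat E_{k-1}$, with $\hat E_0\le2R^2$. The same lemma bounds the error of the block updated at step $k$ by $\hat E_{k-1}^{1/2}/(t+\sigma)\le\sqrt2\sigma^{k-1}R$.

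Running only one recursion thus gives the factor $\sigma^4=1-4t+O(t^2)$ for the squared error per pair of products. The corresponding factor of Chambolle and Pock (2011) is $1/(1+2t)$.

## 6. Numerical example

Take $\delta=C$. Then $f_k$ are the Fibonacci numbers, $M_N^2=f_{N+1}f_{N+2}$, and $\rho$ is the reciprocal of the golden ratio. For $N=2$, formula (7) gives $\alpha_1=4$ and $\alpha_2=2$, and (11) becomes

$$
\mathcal Q(d)=6d_2^2+(d_0-2d_1)^2+(d_1-d_2)^2 .
$$

The extremal lengths of Lemma 3 are $d=(2,1,1)$. Table 1 evaluates the guarantees for the squared relative error.

**Table 1.** Guarantees after $N$ calls, for $t=1$.

| Bound | $N=2$ | $N=4$ | $N=10$ |
|---|---|---|---|
| Estimate (1), best $\gamma$ | $0.632$ | $0.400$ | $0.101$ |
| Kotsalis *et al.* (2022), stated parameters, $\Psi$ linear in $w$ | $1/2$ | $1/8$ | $1/512$ |
| Theorem 1, exact | $1/6$ | $1/40$ | $1/12816$ |
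| Theorem 2, exact for problem (3) | $8.58\cdot10^{-2}$ | $2.53\cdot10^{-3}$ | $6.44\cdot10^{-8}$ |

For small $t$ and small $\epsilon$, the number of calls needed to reduce the distance by the factor $\epsilon$ is approximately $\kappa\,t^{-1}\ln(1/\epsilon)$. Estimate (1) gives at best $\kappa=2\sqrt2$. The optimal constant is $\kappa=2$ under (A1)–(A3), and $\kappa=1$ for deterministic methods on problem (3).

## 7. Conclusion

We determined the exact worst-case error after any number of calls for convex, Lipschitz equilibrium problems satisfying the strong Minty condition. This class contains the problems covered by the convergence proof of Trejo *et al.* (2015). We also determined the exact deterministic error for its bilinear zero-sum subclass. In both cases, an explicit procedure with one proximal step per call is optimal.

For strongly convex–concave Lagrangians with nonlinear coupling, our results place the deterministic minimax relative error between $\sigma^{N-1}/\sqrt{1+t^2}$ and $1/M_N$. These bounds coincide for $N=1$. We have not determined the exact value for larger $N$.
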